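# One Telescoping Sum Gives the Residual Bill

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear latent model with an exact one-step fit still accumulates error when it is rolled out. Wang, Cai and Hong (2026) compute that error and call it the residual bill. The standard proofs either solve for the whole path and cancel cross terms, or propagate the mean and then the covariance. This note propagates a single quantity, the second moment about an unspecified forecast. Each step changes it by a constant matrix, so the steps telescope. Two choices of the forecast then give the mean, the covariance and the risk together. The only tools are the definition of covariance and the tower property. Every conclusion of the theorem follows, without independence and with an exact condition for strict growth.

## 1 Introduction

A rollout applies one predictor many times. For a latent $z_t\in\mathbb R^d$ and a predictor $f$ with $K$-fold iterate $f^{(K)}$, the open-loop risk is

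$$R_K(f)=\mathbb E\|f^{(K)}(z_t)-z_{t+K}\|^2 .$$

Suppose $z_{t+1}=Az_t+\varepsilon_{t+1}$, where the noise is centered, has covariance $\Sigma$, and is independent of the past. The main theorem of Wang, Cai and Hong (2026, Theorem 2) concerns $f(z)=Az$ and the matrices

$$D_j=A^j\Sigma(A^j)^\top,\qquad S_K=D_0+\dots+D_{K-1}. \tag{1}$$

Given the past at time $t$, the latent $z_{t+K}$ has mean $A^Kz_t$ and covariance $S_K$. The risk is $\operatorname{tr}S_K$, and it cannot decrease with $K$.

A covariance is a second moment about the mean, so a recursion for it needs a recursion for the mean as well. The second moment about a fixed point $c$ needs no such companion. It also loses nothing. As a function of $c$ it is a parabola, with its vertex at the mean and its lowest value equal to the covariance. The proof below computes that parabola and reads off both.

Section 3 contains the proof. Section 4 gives two examples outside the original hypotheses. Section 5 compares the proof with the shortest standard ones. The contribution is the arrangement of the argument, since the formula and the tools are classical.

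## 2 Related work

**Unrolling.** Wang, Cai and Hong (2026) write $z_{t+K}-A^Kz_t$ as a sum of $K$ innovations and show that the cross terms vanish. Their appendix does this from conditional moments, so independence is already dispensable there. Unrolling is also the textbook route to the forecast error of a vector autoregression (Lütkepohl, 2005, Section 2.2). Somalwar et al. (2025) use its block-matrix form to split the loss of a linear predictor into a reducible and an irreducible part.

**Moment recursions.** The prediction step of Kalman (1960) moves the mean by $m\mapsto Am$ and the covariance by the Lyapunov map $P\mapsto APA^\top+\Sigma$. Boyd (2005–06) gives a compact derivation. Polynomial processes extend moment recursions to every degree, in continuous time (Cuchiero et al., 2012) and in discrete time (see Augustyniak et al., 2026, Proposition 1).

**Backward arguments.** These are the closest relatives of the present proof. In linear-quadratic control, a quadratic cost pulled back through one step remains quadratic and gains a constant from the noise (Åström, 1970; Boyd, 2008–09). Equation (5) below is that step, with a matrix-valued cost and no control. Fixing the target date while moving the forecast date is the viewpoint of Samuelson (1965). Patton and Timmermann (2012) use it for the monotonicity of optimal forecast error. What is added here is to leave the center of the cost free, so that a single backward pass identifies both moments.

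## 3 What one second moment identifies

### 3.1 Setup

Let $(z_t)$ be square-integrable and adapted to a filtration $(\mathcal F_t)$, indexed by $\mathbb Z$ or by $\{0,1,\dots\}$. Write $\mathbb E_t$ and $\operatorname{Cov}_t$ for the mean and covariance given $\mathcal F_t$, and write $v^{\otimes2}=vv^\top$. Equalities between random variables hold almost surely. The regression function $f_\star(z)=\mathbb E[z_{t+1}\mid z_t=z]$ is defined up to a null set for the law of $z_t$.

The only hypothesis is that, for fixed matrices $A$ and $\Sigma$ and every $t$,

$$\mathbb E_t z_{t+1}=Az_t,\qquad \operatorname{Cov}_t z_{t+1}=\Sigma. \tag{2}$$

The model of Wang, Cai and Hong satisfies (2), because $Az_t$ is $\mathcal F_t$-measurable and their innovation has conditional mean $0$ and conditional covariance $\Sigma$.

Expanding the definition $\operatorname{Cov}_sX=\mathbb E_s[(X-\mathbb E_sX)^{\otimes 2}]$ gives its usual second form,

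$$\mathbb E_s[X^{\otimes2}]=(\mathbb E_sX)^{\otimes2}+\operatorname{Cov}_sX. \tag{3}$$

### 3.2 Linear latents

**Theorem 1 (Residual bill).** *Assume (2) and let $f(z)=Az$. The following hold for every $t$ and every $K\ge1$.*

*(a) $\mathbb E_tz_{t+K}=A^Kz_t$, $\operatorname{Cov}_tz_{t+K}=S_K$, and $R_K(f)=\operatorname{tr}S_K$. In particular, $f=f_\star$ and $R_1(f)=\operatorname{tr}\Sigma$.*

*(b) $R_{K+1}(f)-R_K(f)=\operatorname{tr}D_K\ge0$. The inequality is strict exactly when $A^K\Sigma\ne0$, which includes the case of positive definite $\Sigma$ and invertible $A^K$.*

*(c) For scalars $A=a$ and $\Sigma=\sigma^2$, the risk is $\sigma^2(1-a^{2K})/(1-a^2)$ if $a^2\neq1$, and $K\sigma^2$ if $a^2=1$. Its increment is $\sigma^2a^{2K}$, which is positive when $\sigma^2>0$ and $a\ne0$.*

*Proof.* Let $c$ be any square-integrable $\mathcal F_t$-measurable vector, and set

$$Q_j=\mathbb E_t\big[(A^jz_{t+K-j}-c)^{\otimes2}\big],\qquad 0\le j\le K. \tag{4}$$

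Take $j<K$ and condition on $\mathcal F_{t+K-j-1}\supseteq\mathcal F_t$. By (2), the vector in (4) has conditional mean $A^{j+1}z_{t+K-j-1}-c$ and conditional covariance $D_j$. So (3) and the tower property give

$$Q_j=Q_{j+1}+D_j. \tag{5}$$

Summing over $j$ gives $Q_0=Q_K+S_K$. Write $m=\mathbb E_tz_{t+K}$ and $C=\operatorname{Cov}_tz_{t+K}$, and evaluate $Q_0$ by (3):

$$(m-c)^{\otimes2}+C\;=\;\mathbb E_t\big[(z_{t+K}-c)^{\otimes2}\big]\;=\;(A^Kz_t-c)^{\otimes2}+S_K. \tag{6}$$

The choices $c=m$ and $c=A^Kz_t$ show that $C-S_K$ equals both $(m-A^Kz_t)^{\otimes2}$ and its negative. Hence $C=S_K$ and $m=A^Kz_t$. At this $c$, the expected trace of (6) reads $R_K(f)=\operatorname{tr}S_K$. Conditioning $\mathbb E_tz_{t+1}=Az_t$ on $z_t$ gives $f=f_\star$. This proves (a).

By (a), the increment is $\operatorname{tr}D_K=\|A^K\Sigma^{1/2}\|_F^2$. It vanishes exactly when $A^K\Sigma=0$, since $\Sigma$ and $\Sigma^{1/2}$ have the same range. This proves (b). In (c), $D_j=\sigma^2a^{2j}$ and (1) is a geometric series. $\square$

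### 3.3 Other forecasts, and bills that stop growing

The free vector $c$ can be any forecast made at time $t$. The classical optimality of the mean rollout is therefore already a line of the proof.

**Corollary 2 (Every forecast pays the bill).** *Under (2), every square-integrable $\mathcal F_t$-measurable $c$ satisfies*

$$\mathbb E\|z_{t+K}-c\|^2=\operatorname{tr}S_K+\mathbb E\|A^Kz_t-c\|^2 .$$

*Proof.* Take the expected trace of the second equality in (6). $\square$

Part (b) also decides whether the growth ever ends.

**Corollary 3 (Growth dichotomy).** *Assume (2). If $A^d\Sigma\neq0$, then $R_K(f)$ increases strictly at every horizon. Otherwise it is constant for $K\ge d$. It is constant for all $K\ge1$ exactly when $A\Sigma=0$.*

*Proof.* By Theorem 1(b), the increment at $K$ vanishes exactly when the range of $\Sigma$ lies in $\ker A^K$. These kernels are nondecreasing in $K$, and they equal $\ker A^d$ for $K\ge d$. $\square$

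## 4 Examples

Both examples are exact computations.

### 4.1 Autoregression, where the noise depends on the past

Let $z_0=0$ and $z_{t+1}=0.9z_t+\varepsilon_{t+1}$. Given the past, draw $\varepsilon_{t+1}$ uniformly from $\{-1,1\}$ when $z_t\ge0$. When $z_t<0$, draw it from $\{-2,0,2\}$ with probabilities $\tfrac18,\tfrac34,\tfrac18$. Independence fails, because $|\varepsilon_2|$ reveals the sign of $z_1$. Both laws have mean $0$ and variance $1$, so (2) holds. Theorem 1 gives $R_1=1$ and $R_{16}=(1-0.9^{32})/0.19\approx5.08$, the same values as for Gaussian noise.

### 4.2 A shift, where the transition is singular

Let $A(x_1,x_2)=(x_2,0)$ and $\Sigma=I_2$. No positive power of $A$ is invertible, so the original criterion for strict growth does not apply. Here $A\Sigma\ne0$ and $A^2\Sigma=0$. The risk rises once, from $R_1=2$ to $R_2=3$, and then stays at $3$.

## 5 Discussion

Parts (b) and (c) are short algebra on every route, so the comparison concerns part (a). Table 1 lists what each proof has to establish. Appendix A writes out the two shortest competitors in the same notation.

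*Table 1: Four routes to Theorem 1(a).*

| Route | Carried across the horizon | Further work |
|---|---|---|
| Unrolling | the path, as a sum of $K$ innovations | take the mean, expand a double sum, cancel the off-diagonal terms |
| Lyapunov recursion | the mean and the covariance | cancel the state–noise terms, solve both recursions |
| Total covariance | the mean and the covariance, from every starting time | derive or cite the law of total covariance, run two inductions |
| This note | one second moment | sum (5), make two substitutions |

The proof in Section 3 verifies one relation between consecutive times, and that relation is the hypothesis rewritten through (3). It never introduces the innovations or solves for the path. It does not need the $K$-step mean before the covariance. Its recursion is additive, so summing it is all the solving required. The one orthogonality it uses is the one inside (3).

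The saving is modest, because the standard proofs are already a paragraph long. Against the two recursive proofs, it amounts to replacing one of two recursions by two substitutions. That count is the sense in which the proof is simpler. No new technique is claimed, and an arrangement this elementary may exist as folklore.

## 6 Conclusion

The second moment about a fixed forecast gains the constant matrix $D_j$ at each step. Adding these constants gives (6). The mean rollout, its covariance, its risk and its optimality all come from that one identity.

## Appendix A: Details of the standard proofs

These arguments are classical and appear only for comparison. Section 3 uses neither.

### A.1 The Lyapunov recursion

Set $m_k=\mathbb E_tz_{t+k}$ and $P_k=\operatorname{Cov}_tz_{t+k}$. The tower property gives $m_{k+1}=Am_k$, and a first induction gives $m_k=A^kz_t$. Put $e_k=z_{t+k}-m_k$ and $\varepsilon=z_{t+k+1}-Az_{t+k}$, so that $e_{k+1}=Ae_k+\varepsilon$. The square of this sum has four terms. Conditioning on $\mathcal F_{t+k}$ shows that $\mathbb E_t[e_k\varepsilon^\top]=0$ and $\mathbb E_t[\varepsilon^{\otimes2}]=\Sigma$. Hence

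$$P_{k+1}=AP_kA^\top+\Sigma,\qquad P_0=0 .$$

Reindexing (1) gives $AS_kA^\top+\Sigma=S_{k+1}$, with $S_0=0$. A second induction gives $P_k=S_k$.

### A.2 Total covariance

A first induction gives $\mathbb E_sz_{s+k}=A^kz_s$ for every $s$. Three uses of (3), together with the tower property, give the law of total covariance,

$$\operatorname{Cov}_tX=\mathbb E_t[\operatorname{Cov}_{t+1}X]+\operatorname{Cov}_t(\mathbb E_{t+1}X).$$

Suppose $\operatorname{Cov}_sz_{s+k}=S_k$ for every $s$, which is true at $k=0$. For $X=z_{t+k+1}$, the first term is $S_k$. By the mean formula, the second is $\operatorname{Cov}_t(A^kz_{t+1})=D_k$. Their sum is $S_{k+1}$, which completes the second induction.
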